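# How large is the gap between second-order optimality conditions? One degenerate direction is settled by Newton's method, two are coNP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

At a KKT point with linearly independent constraint gradients, copositivity of the Hessian of the Lagrangian is necessary for local optimality, and strict copositivity is sufficient. For all-quadratic problems with rational data we determine what is left undecided. Let $k\ge1$ be the number of binding constraints with zero multiplier, plus the nullity of the Hessian on the tangent space of all binding constraints. We show that checking local optimality is polynomially equivalent to checking global nonnegativity of a polynomial in $k-1$ variables given by an arithmetic circuit.

For $k=1$, polynomially many exact arithmetic operations therefore suffice, although the decisive derivative may have exponential order. In the bit model this case is equivalent to PosSLP, the problem of finding the sign of an integer given by a circuit. For $k=2$, the problem is strongly coNP-hard, and also co-W[1]-hard in the number of constraints, even for ellipsoidal constraints with positive multipliers. If arbitrarily many multipliers may vanish, it is complete for the universal theory of the reals, even when strict copositivity fails only along one line. The threshold between one and two degenerate directions also holds for unconstrained quartics.

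**Key words:** Copositive matrices, second-order conditions, degenerate KKT point, all-quadratic problem, arithmetic circuit, computational complexity

## 1 The gap between second-order conditions

### 1.1 Regular KKT points and their degeneracy

Consider the all-quadratic problem

$$\min\{q_0(x): x\in\mathbb R^n,\ q_i(x)\le 0,\ i\in\{1,\dots,m\}\}, \tag{1}$$

where the $q_i$ are rational polynomials of degree at most two. Let $\bar x$ be a rational KKT point at which the gradients of the binding constraints are linearly independent (LICQ). Its multiplier $\bar u$ is unique and rational. Put

$$H=D^2q_0+\sum_i\bar u_iD^2q_i .$$

Split the binding constraints into $I_+$, where $\bar u_i>0$, and $I_0$, where $\bar u_i=0$, and write $s=|I_0|$. The reduced tangent cone and its lineality space are

$$\Gamma_0=\{v: v^\top\nabla q_i(\bar x)=0 \text{ for } i\in I_+,\ \ v^\top\nabla q_i(\bar x)\le 0\text{ for } i\in I_0\},\qquad \Lambda=\Gamma_0\cap(-\Gamma_0).$$

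If $\bar x$ is a local minimizer, then $H$ is $\Gamma_0$-copositive, that is, $v^\top Hv\ge0$ on $\Gamma_0$. If this inequality is strict for all nonzero $v\in\Gamma_0$, then $\bar x$ is a strict local minimizer. For both facts see [6, Theorem 1.1]. For copositive $H$, the two conditions thus differ only on the *gap set*

$$G=\{v\in\Gamma_0: v^\top Hv=0\}.$$

**Definition 1.1** *Problem (1) together with $\bar x$ is a* regular instance *if $\bar x$ is a rational KKT point, LICQ holds there, and $H$ is positive-semidefinite on $\Lambda$. Its* degeneracy *is*

$$k=s+\dim\{v\in\Lambda: v^\top Hv=0\}.$$

*We denote by* LOC$(k)$ *the problem of deciding whether $\bar x$ is a local minimizer, given a regular instance of degeneracy $k$.*

*A* farthest-point instance *is a regular instance with $s=0$ in which all constraints are strictly convex and $D^2q_0$ is a negative multiple of the identity.*

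Regularity and $k$ are found by linear algebra in polynomial time. If $s=0$, then $G$ is a subspace of dimension $k$. If $k=0$, then $\bar x$ is a strict local minimizer. A farthest-point instance asks whether $\bar x$ locally maximizes the distance from a given point over an intersection of ellipsoids.

**Definition 1.2** *A* circuit *in $\ell$ variables is a finite sequence which starts with $1,\xi_1,\dots,\xi_\ell$, and in which every further term is the sum, difference or product of two earlier terms. It computes its last term $P\in\mathbb Z[\xi_1,\dots,\xi_\ell]$. We denote by* NONNEG$(\ell)$ *the problem of deciding whether $P\ge0$ on $\mathbb R^\ell$, given the circuit.*

NONNEG$(0)$ asks for the sign of an integer given by a circuit. This is the problem PosSLP of Allender et al. [2]. As usual, $\forall\mathbb R$ is the class of problems reducible in polynomial time to the truth of a universal sentence over the reals, and $\exists\mathbb R$ consists of their complements.

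### 1.2 Earlier work and main results

For quadratic optimization over polyhedra, copositivity alone decides local optimality [6, Theorem 1.2]. After eliminating $\Lambda$, one has to test a matrix of order $s$, so this case is polynomial for every fixed $k$. Bomze [6] also observes that local and global optimality require similar effort there. For the trust region problem, the sufficient condition holds at every local non-global minimizer [17]. With two quadratic constraints this is no longer true [16].

Murty and Kabadi [12] proved that checking local optimality is coNP-hard, both over polyhedra and for unconstrained quartics. Unconstrained cubics admit a polynomial test [1]. The hard instances of [12] are totally degenerate: all multipliers vanish, or the whole Hessian does. They do not tell us what happens when the second-order test fails in only a few directions. Classical higher-order tests, such as Cushing's [9], inspect successive derivatives, and exponentially many of these may be needed (Remark 3.1).

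Our main result identifies the local problem with a global one, at every degeneracy.

**Theorem 1.1** *Let $k\ge1$. The following constructions take polynomial time, uniformly in $k$.*

*(a) From a regular instance of degeneracy $k\ge2$ one obtains a circuit in $k-1$ variables whose polynomial is nonnegative if and only if $\bar x$ is a local minimizer. For $k=1$ one obtains two circuits without variables, and $\bar x$ is a local minimizer if and only if both values are nonnegative.*

*(b) From a circuit in $k-1$ variables one obtains a farthest-point instance of degeneracy $k$, with polynomially bounded integer data, such that $\bar x$ is a local minimizer if and only if the polynomial is nonnegative.*

**Theorem 1.2**

*(a)* LOC$(1)$ *is equivalent to PosSLP under polynomial-time Turing reductions. It can be decided with polynomially many exact arithmetic operations and comparisons.*

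*(b) For each $k\ge2$,* LOC$(k)$ *is strongly coNP-hard, even for farthest-point instances.*

*(c) For farthest-point instances,* LOC$(2)$ *is co-W[1]-hard with respect to the number $m$ of ellipsoids. Unless* FPT = W[1]*, it cannot be solved in time $g(m)$ times a fixed polynomial in the input length, for any computable $g$.*

The next result treats the smallest possible gap set.

**Theorem 1.3** *Consider regular instances in which $H$ is $\Gamma_0$-copositive and $G$ is contained in a line. Deciding local optimality is*

*(a) equivalent to PosSLP under polynomial-time Turing reductions, if $s\le1$;*

*(b) strongly coNP-hard, for each fixed $s\ge2$;*

*(c) $\forall\mathbb R$-complete, if $s$ is unrestricted.*

*The hardness statements hold for convex constraints and with $H$ positive-semidefinite on the span of $\Gamma_0$.*

Several of our tools come from complexity theory. Exact sign determination by Newton's method and a separation bound is used in [2, 11], and Newton's method gives small circuits for algebraic power series in [3]. Replacing "sufficiently small" by a doubly exponentially small number is a standard device; see [7]. The hardness of univariate circuit problems goes back to Plaisted's use of Chebyshev polynomials [14], and coNP-hardness of NONNEG$(1)$ is known [13, 8]. To our knowledge, the three theorems above are new.

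## 2 From local optimality to global nonnegativity

### 2.1 Elimination of the nondegenerate directions

All norms are Euclidean, and $o$ is the zero vector.

**Lemma 2.1** *In a regular instance, local optimality of $\bar x$ is unaffected if the constraints in $I_+$ are replaced by equations.*

**Proof.** By LICQ, the binding $q_i$ can be completed to local coordinates around $\bar x$. In these coordinates, $\partial q_0/\partial q_i=-\bar u_i$ at $\bar x$. For $i\in I_+$ this derivative is negative throughout a small coordinate box. Starting from a feasible point in the box, raise the coordinates $q_i$, $i\in I_+$, to zero. This preserves feasibility and does not increase $q_0$. Hence optimality under the equations implies optimality under the inequalities. The converse is clear. □

Now consider a problem with rational quadratic data,

$$\min\{f(x): h_i(x)=0,\ i\in\{1,\dots,r\}\}. \tag{2}$$

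We assume that $f$ and all $h_i$ vanish at $o$, that $o$ is a KKT point satisfying LICQ with multiplier $\bar u$, and that the Hessian $H$ of the Lagrangian is positive-semidefinite on the tangent space $T$. Let the $k\ge1$ columns of a rational matrix $V$ form a basis of $\{v\in T:v^\top Hv=0\}$.

For $t\in\mathbb R^k$, the KKT system on the slice $V^\top x=t$ is

$$\nabla f(x)+\sum_iu_i\nabla h_i(x)+V\lambda=o,\qquad h_i(x)=0\ \text{ for all } i,\qquad V^\top x=t. \tag{3}$$

In the unknown $w=(x,u-\bar u,\lambda)$, the left-hand sides are quadratic and have no constant term. Their linear part has the matrix

$$\begin{bmatrix}H&B\\B^\top&O\end{bmatrix},\qquad B=[\nabla h_1(o),\dots,\nabla h_r(o),V].$$

Here $B$ has full column rank, and $H$ is positive-definite on $\ker B^\top$. So the matrix is nonsingular. Multiplication by its inverse turns (3) into

$$w+C(w,w)=Et, \tag{4}$$

with a rational matrix $E$ and a rational symmetric bilinear map $C$.

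In polynomial time we find an integer $K\ge1$ such that $\|E\|\le K$, $\|C(w,w')\|\le K\|w\|\|w'\|$, and $f$ is $K$-Lipschitz on the unit ball. Put $t_0=1/(16K^2)$.

For $\|t\|\le t_0$, the map $w\mapsto Et-C(w,w)$ sends the ball $\|w\|\le1/(8K)$ into itself, with Lipschitz constant at most $1/4$. Thus (4) has exactly one solution $w(t)$ in this ball. It is continuous in $t$, and $w(o)=o$. Let $x(t)$ be its first block and put

$$\varphi(t)=f(x(t)).$$

**Lemma 2.2** *The point $o$ is a local minimizer of (2) if and only if $\varphi\ge0$ near $o$.*

**Proof.** Necessity holds because $x(t)$ is feasible and tends to $o$ with $t$.

Conversely, suppose there are feasible $x_j\to o$ with $f(x_j)<0$, and put $t_j=V^\top x_j$. On the slice $V^\top x=o$, the sufficient second-order condition holds at $o$. So there is a closed ball around $o$ in which $o$ is the only feasible point of this slice with $f\le0$.

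For large $j$, let $y_j$ minimize $f$ over the feasible points of that ball with $V^\top x=t_j$. Then $f(y_j)<0$, so every accumulation point of $(y_j)$ equals $o$. Eventually $y_j$ is interior to the ball and satisfies (3) for $t=t_j$. Since $B$ has full column rank, the multipliers converge to $(\bar u,o)$. Uniqueness of $w(t_j)$ now gives $y_j=x(t_j)$. Hence $\varphi(t_j)<0$ for large $j$. □

### 2.2 Newton's method and a separation bound

**Lemma 2.3** *In time polynomial in $\nu$ and the input length, one can construct a circuit with rational constants for a polynomial $\varphi_\nu$ such that*

$$|\varphi_\nu(t)-\varphi(t)|\le\tfrac14\,2^{-2^\nu}\qquad\text{whenever }\|t\|\le t_0 .$$

**Proof.** We apply Newton's method to (4), with a truncated Neumann series in place of the inverse Jacobian. Start with $w_0=o$ and put

$$M_j=-2C(w_j,\cdot),\qquad R_j=\prod_{i=0}^{j}\big(I+M_j^{2^i}\big),\qquad w_{j+1}=w_j-R_j\big(w_j+C(w_j,w_j)-Et\big).$$

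Repeated squaring computes $w_\nu$ with polynomially many operations and no division.

Let $e_j=w_j-w(t)$. The residual in the last bracket equals $(I-M_j)e_j-C(e_j,e_j)$, and $R_j(I-M_j)=I-M_j^{2^{j+1}}$. Therefore

$$e_{j+1}=M_j^{2^{j+1}}e_j+R_jC(e_j,e_j).$$

We claim that $\epsilon_j:=4K\|e_j\|\le2^{-2^j}$. This is true for $j=0$. If it holds for $j$, then $\|w_j\|\le1/(4K)$, so that $\|M_j\|\le\frac12$ and $\|R_j\|\le2$. Hence

$$\epsilon_{j+1}\le2^{-2^{j+1}}\epsilon_j+\tfrac12\epsilon_j^2\le2^{-2^{j+1}} .$$

Finally, let $\varphi_\nu(t)$ be the value of $f$ at the first block of $w_\nu$. Its error is at most $K\|e_\nu\|$. □

The next lemma is a well-known consequence of effective quantifier elimination.

**Lemma 2.4** *There is an absolute integer constant $c$ with the following property. Let $\Phi(\rho)$ be an existential formula over the reals, of bit length $\ell$, with one free variable and with rational polynomials of degree at most four. Then the truth value of $\Phi(\rho)$ is constant for $0<\rho\le2^{-2^{c\ell}}$.*

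**Proof.** By [4, Theorem 14.16], $\Phi$ is equivalent to a Boolean combination of sign conditions on univariate integer polynomials whose coefficients have $2^{O(\ell)}$ bits. By Cauchy's bound, their nonzero roots have modulus at least $2^{-2^{O(\ell)}}$. □

We will repeatedly represent a quotient $a/b$ by the pair $(a,b)$ and calculate by the rules

$$(a,b)\pm(a',b')=(ab'\pm a'b,\ bb'),\qquad (a,b)\cdot(a',b')=(aa',\ bb'). \tag{5}$$

These rules keep positive denominators positive, and they increase the size of a circuit by a constant factor.

### 2.3 The reduction

**Proof of Theorem 1.1(a).** Drop the nonbinding constraints and apply Lemma 2.1. For each $i\in I_0$, replace $q_i(x)\le0$ by $q_i(x)+y_i^2=0$ with a new variable $y_i$. None of these steps affects local optimality.

The new tangent space is $\Lambda\times\mathbb R^s$, and the new Hessian is $H\oplus O$. After a translation and subtraction of a constant, we have a problem (2) whose $k$ is the degeneracy of the instance.

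Let $\Phi(\rho)$ state that $\rho\le t_0$ and that there are $t$ and $w=(x,u-\bar u,\lambda)$ with

$$\|t\|^2=\rho^2,\qquad \|w\|^2\le(8K)^{-2},\qquad w+C(w,w)=Et,\qquad f(x)<0 .$$

For $0<\rho\le t_0$, this says that $\varphi$ is negative somewhere on the sphere of radius $\rho$. By Lemma 2.4 we can choose a polynomially bounded $p$ such that $\varepsilon=2^{-2^p}\le t_0$ and $\Phi$ is constant on $(0,\varepsilon]$. Since $\varphi(o)=0$, Lemma 2.2 shows that local optimality fails if and only if $\Phi(\varepsilon)$ holds.

Next, let $\Psi(\eta)$ state that $\varphi(t)<-\eta$ for some $t$ with $\|t\|=\varepsilon$. This is again an existential formula of polynomial length, because $\varepsilon=\rho_p$ is defined by $\rho_0=\frac12$ and $\rho_{j+1}=\rho_j^2$. Choose a polynomially bounded $\nu$ such that $\Psi$ is constant on $(0,\delta]$, where $\delta=2^{-2^\nu}$. If $\Phi(\varepsilon)$ holds, then $\Psi(\eta)$ holds for all small $\eta>0$, and hence for $\eta=\delta$.

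Put $\psi=\varphi_\nu+\delta/2$. By Lemma 2.3 we have the following alternative.

- If $\bar x$ is a local minimizer, then $\psi>0$ on the sphere $\|t\|=\varepsilon$.
- Otherwise, $\psi<0$ somewhere on this sphere.

For $k\ge2$, substitute

$$t=\varepsilon\,\frac{(2\xi,\ 1-\|\xi\|^2)}{1+\|\xi\|^2},\qquad\xi\in\mathbb R^{k-1},$$

which runs through a dense subset of the sphere. For $k=1$, substitute $t=\varepsilon$ and $t=-\varepsilon$ separately. In both cases use (5) to remove all denominators. The resulting numerators have circuits of polynomial size and the same signs as $\psi$. □

### 2.4 Special case: a single vanishing multiplier

If $s=1$, then $\Gamma_0$ is a half-space in its span. The reflection $v\mapsto-v$, which also underlies the constraint qualification in [6], then turns copositivity into semidefiniteness.

**Proposition 2.1** *Consider a regular instance with $s\le1$, in which $H$ is $\Gamma_0$-copositive and $G$ is contained in a line. Then local optimality can be decided in polynomial time with at most six PosSLP queries.*

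**Proof.** The matrix $H$ is positive-semidefinite on the subspace $\Gamma_0\cup(-\Gamma_0)$, and its zero set there is $G\cup(-G)$. If $k\le1$, we are done by Theorem 1.1(a) or by the sufficient condition. The only other case is $s=1$ and $G=\mathbb Rv\subseteq\Lambda$ with $v\ne o$. Assume that $I_0=\{1\}$, $\bar x=o$ and $q_0(o)=0$.

Let (E) be the problem of minimizing $q_0$ subject to $q_i=0$, $i\in I_+$. Let (E′) have the additional equation $q_1=0$. Both are of the form (2) with $V=v$. Let $x(t)$ be the curve belonging to (E). We claim that local optimality fails for (1) if and only if

(i) it fails for (E′), or

(ii) there are arbitrarily small $t$ with $q_0(x(t))<0$ and $q_1(x(t))<0$.

Each condition clearly excludes local optimality. For the converse, apply Lemma 2.1 and construct $y_j\to o$ as in Lemma 2.2, now keeping the inequality $q_1\le0$ when minimizing over the slices. If $q_1(y_j)=0$ infinitely often, (i) holds. Otherwise $y_j$ eventually satisfies the system (3) for (E). Then $y_j=x(t_j)$, and (ii) holds.

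Condition (i) takes two queries, by Section 2.3. For (ii), choose $K$ so that $q_1$ is also $K$-Lipschitz on the unit ball. Add $q_1(x)<0$ to $\Phi$ and $q_1(x)<-\eta$ to $\Psi$, and choose $\varepsilon$, $\nu$ and $\delta$ accordingly. Then (ii) holds if and only if, for $t=\varepsilon$ or for $t=-\varepsilon$, both $q_0$ and $q_1$ are below $-\delta/2$ at the first block of $w_\nu$. This takes four queries. □

## 3 From global nonnegativity to local optimality

### 3.1 Computing with ellipsoids

**Definition 3.1** *A* quadratic scheme *of length $r$ for a polynomial $F(z)$ consists of rational quadratic forms $\pi_1,\dots,\pi_r$ and $g$ such that*

$$F(z)=g(z,y_1,\dots,y_r),\qquad\text{where}\quad y_i=\pi_i(z,y_1,\dots,y_{i-1}).$$

**Lemma 3.1** *Let $F$ be given by a quadratic scheme of length $r$, and let $D^2F(o)$ be positive-semidefinite. In polynomial time one can construct a farthest-point instance with $r+2$ constraints and $\bar x=o$ such that*

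*(a) $\Gamma_0$ is the space of the variables $z$, and $H$ restricts to $D^2F(o)$ on it;*

*(b) near $o$, the points at which all constraints are binding form the graph of a smooth function of $z$, and $q_0=F(z)$ on this graph.*

*Consequently, $o$ is a local minimizer of the instance if and only if $o$ is a local minimizer of $F$. If the scheme has polynomially bounded integer coefficients, so does the instance.*

**Proof.** Use the variables $x=(z,y_1,\dots,y_{r+1},\rho)$, and put

$$\pi_{r+1}=-g-\sum_{i=1}^r\pi_i .$$

Let $K$ be the least integer exceeding the sum of the absolute coefficients of each $\pi_i$. Define

$$c_0(x)=\|x\|^2-\rho,\qquad c_i(x)=Kc_0(x)+y_i-\pi_i\quad(1\le i\le r+1).$$

The constraints $c_i\le0$, $0\le i\le r+1$, are strictly convex and binding at $o$. Their gradients there are $-e_\rho$ and $e_{y_i}-Ke_\rho$, which are linearly independent. Take

$$q_0=g-\sum_{i=0}^{r+1}c_i=-\big(1+(r+1)K\big)\big(\|x\|^2-\rho\big)-\sum_{i=1}^{r+1}y_i .$$

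With all multipliers equal to one, the Lagrangian is the quadratic form $g$. Hence $o$ is a KKT point with $s=0$, and $\Gamma_0$ is the $z$-space. In the scheme we have $y_i=O(\|z\|^2)$, so the quadratic part of $F$ is $g(z,o)$. This proves (a).

All constraints are binding exactly when $y_i=\pi_i$ for all $i$ and $\rho=\|x\|^2$. Near $o$, these equations determine $y$ and $\rho$ as smooth functions of $z$, and then $q_0=g=F(z)$. This proves (b). The statement on local optimality follows from Lemma 2.1, and the statement on the data is clear from the formulas. □

**Remark 3.1** *The scheme $y_1=z^2$, $y_{i+1}=y_i^2$, $g=\pm y_r^2$ gives $F(z)=\pm z^{2^{r+1}}$. Thus, even for $k=1$, the first nonzero derivative of the objective along the curve of binding constraints can have order $2^{m-1}$. The test of Section 2 does not run through these derivatives.*

### 3.2 Homogenization of circuits

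**Lemma 3.2** *From a circuit for $P$ in $k-1$ variables one obtains a quadratic scheme, of linear length and with bounded integer coefficients, for a homogeneous polynomial $F$ on $\mathbb R^k$ of degree at least four such that*

$$P\ge0\text{ on }\mathbb R^{k-1}\iff F\ge0\text{ on }\mathbb R^k\iff F\ge0\text{ on }\mathbb R^k_+ .$$

**Proof.** Represent the constant $1$ by the pair $(t_k^2,t_k^2)$, and $\xi_i$ by $(t_i^2-t_k^2,\ t_it_k)$. Run the circuit by the rules (5), introducing a scheme variable for each entry of each pair. Every new variable is a quadratic form in earlier ones.

As polynomials in $t$, the two entries of a pair are homogeneous of a common degree at least two, and the second is a monomial. If $(a,b)$ is the last pair, take $g=ab$. Whenever all $t_i$ are nonzero, we have

$$F(t)=b(t)^2P(\xi),\qquad\text{where}\quad\xi_i=\frac{t_i}{t_k}-\frac{t_k}{t_i}.$$

So $P\ge0$ implies $F\ge0$, by continuity. Conversely, every $\xi\in\mathbb R^{k-1}$ arises from a vector $t$ with positive entries. □

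**Proof of Theorem 1.1(b).** Apply Lemma 3.1 to the scheme of Lemma 3.2. Since $D^2F(o)=O$, the degeneracy is $k$. By homogeneity, $o$ is a local minimizer of $F$ if and only if $F\ge0$ everywhere. □

**Proof of Theorem 1.2(a).** Take $k=1$ in both parts of Theorem 1.1. Evaluating the two circuits takes polynomially many arithmetic operations. □

## 4 Applications: hardness with small gaps

### 4.1 Two degenerate directions and few ellipsoids

Consider a simple graph on $\{1,\dots,N\}$ with at least one edge, and an integer $\kappa$ with $2\le\kappa\le N$. Deciding whether there is a clique of size $\kappa$ is NP-hard, and W[1]-hard with respect to $\kappa$ [10]. We encode this question in one variable, using only $O(\kappa^2)$ evaluations of explicit polynomials.

Put

$$\eta=\frac1{N(N+1)},\qquad M=\frac{\kappa(\kappa+1)}2,\qquad d=(8M/\eta)^2,$$

and define two subsets of $[0,1]$ by

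$$\mathcal A=\{u/N:1\le u\le N\},\qquad \mathcal B=\{(Nu+v)\eta: u\text{ and }v\text{ are adjacent}\}.$$

Let $\alpha$ and $\beta$ be the Bernstein polynomials of order $d$ of $\operatorname{dist}(\cdot,\mathcal A)$ and $\operatorname{dist}(\cdot,\mathcal B)$. Both distance functions are $1$-Lipschitz. By the variance bound for the binomial distribution, the approximation errors on $[0,1]$ are at most $1/(2\sqrt d)=\eta/(16M)$.

Let $\chi(\theta)=\frac12\big(1+T_d(2\theta-1)\big)$, where $T_d$ is the Chebyshev polynomial of degree $d$. The rational coefficients of $\alpha$, $\beta$ and $\chi$ can be computed in polynomial time. For $\theta\in[0,1]$, define the following numbers in $[0,1]$:

$$\theta_1=\theta,\qquad\theta_{i+1}=\chi(\theta_i),\qquad\theta_{ij}=\frac{N\theta_i+\theta_j}{N+1}.$$

Finally, put

$$P(\theta)=\sum_{i=1}^\kappa\alpha(\theta_i)+\sum_{1\le i<j\le\kappa}\beta(\theta_{ij})-\frac\eta2 . \tag{6}$$

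**Lemma 4.1** *If there is a clique of size $\kappa$, then $P$ is negative somewhere on $[0,1]$. Otherwise, $P\ge\eta/4$ on $[0,1]$.*

**Proof.** Let

$$\Delta(\theta)=\sum_i\operatorname{dist}(\theta_i,\mathcal A)+\sum_{i<j}\operatorname{dist}(\theta_{ij},\mathcal B).$$

There are $M$ summands, so $|P+\eta/2-\Delta|\le\eta/16$.

The extremal points of $\chi$ divide $[0,1]$ into $d$ intervals. Each is shorter than $2/d$ and is mapped onto $[0,1]$ by $\chi$. Given a clique $u_1,\dots,u_\kappa$, put $\theta_\kappa=u_\kappa/N$. Going backwards, choose $\theta_i$ in an interval containing $u_i/N$ such that $\chi(\theta_i)=\theta_{i+1}$. Then $\Delta(\theta_1)\le2M/d\le\eta/32$, so $P(\theta_1)<0$.

Conversely, suppose that $\Delta(\theta)<\eta$. Choose $u_i/N\in\mathcal A$ nearest to $\theta_i$. For $i<j$, the number $(Nu_i+u_j)\eta$ has distance at most $\Delta(\theta)$ from $\mathcal B\subseteq\eta\mathbb Z$, and hence belongs to $\mathcal B$. Since $Nu+v$ determines the pair $(u,v)$, the $u_i$ form a clique. So without a clique we have $\Delta\ge\eta$, and therefore $P\ge\eta/4$. □

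**Proof of Theorem 1.2(b).** Substitute $\theta=\xi^2/(1+\xi^2)$ in (6), and remove denominators by (5). The result has a circuit of polynomial size. By Lemma 4.1 and continuity, it is nonnegative if and only if there is no clique of size $\kappa$. Adding unused variables shows that NONNEG$(\ell)$ is coNP-hard for each $\ell\ge1$. Now apply Theorem 1.1(b). □

This reduction spends constraints on every arithmetic operation. To save constraints, we let the objective do most of the computation.

**Lemma 4.2** *Let $t\in\mathbb R^k$, and let $w(t)$ solve a triangular system $w_l=\pi_l(t,w_1,\dots,w_{l-1})$, where the $\pi_l$ are quadratic forms. Let $A$ and $B$ be linear forms in $w$. Suppose that $B(w(t))>0$ for $t\ne o$, and that $\widehat P(t)=A(w(t))/B(w(t))$ is constant along rays. Put*

$$F(t,w)=\sum_l(w_l-\pi_l)^2+A(w)B(w)^2 .$$

*Then $F$ has degree at most four, $\nabla F(o)=o$, and $D^2F(o)$ is positive-semidefinite of nullity $k$. If $\widehat P$ takes a negative value, $o$ is not a local minimizer of $F$. If $\widehat P\ge\gamma$ for some $\gamma>0$, it is one.*

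**Proof.** The terms of $F$ of degree at most two add up to $\|w\|^2$, which gives the first assertions. At $w=w(t)$ we have $F=\widehat P(t)B(w(t))^3$, which settles the negative case.

Now let $\widehat P\ge\gamma$, and let $h$ be the vector of residuals $h_l=w_l-\pi_l$. By triangularity, $w$ is a polynomial function of $(t,h)$. So there is a constant $c$ such that, near $o$,

$$A(w)\ge\gamma B(w(t))-c\|h\|,\qquad |B(w)|\le B(w(t))+c\|h\| .$$

If $A(w)\ge0$, then $F\ge0$. If $A(w)<0$, these inequalities give $|B(w)|\le c'\|h\|$ with $c'=c+c/\gamma$. In that case

$$F\ge\|h\|^2\big(1-c'^2|A(w)|\big),$$

which is nonnegative near $o$. □

**Proof of Theorem 1.2(c).** We compute (6) at $\theta=t_1^2/(t_1^2+t_2^2)$ by a triangular system whose equations are grouped into *stages*. All equations of one stage have the form

$$w_l=a\lambda_l+b\mu_l . \tag{7}$$

Here $a,b,\lambda_l,\mu_l$ are linear forms in the variables preceding $w_l$, and $a,b$ are the same throughout the stage. Three kinds of stages suffice.

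1. The initial pair $(t_1^2,\ t_1^2+t_2^2)$ is one stage, with $a=t_1$ and $b=t_2$.
2. A linear combination of the quotients $(a,b)$ and $(a',b')$, with rational weights $\sigma$ and $\sigma'$, is the pair $(\sigma ab'+\sigma'a'b,\ bb')$. This is one stage.
3. Evaluating a polynomial $\sum_{j=0}^d\gamma_j\theta^j$ at $(a,b)$ is also one stage. Start from the linear forms $a_1=\gamma_da+\gamma_{d-1}b$ and $b_1=b$, and follow Horner's rule:
$$a_{l+1}=a\,a_l+\gamma_{d-l-1}\,b\,b_l,\qquad b_{l+1}=b\,b_l\qquad(1\le l<d).$$
The result is the pair $(a_d,b_d)$.

After $O(\kappa^2)$ stages we have a pair $(a,b)$ representing $P+\eta/2$. Every denominator is a positive power of $t_1^2+t_2^2$. Apply Lemma 4.2 with $A=a-\eta b/2$ and $B=b$. By Lemma 4.1, the origin is a local minimizer of the resulting $F$ if and only if there is no clique of size $\kappa$. The Hessian of $F$ at $o$ has nullity two.

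It remains to find a short quadratic scheme for $F$ in the variables $z=(t,w)$. A stage (7) contributes to $F$ the sum

$$\sum_lw_l^2-2a\sum_lw_l\lambda_l-2b\sum_lw_l\mu_l+a^2\sum_l\lambda_l^2+2ab\sum_l\lambda_l\mu_l+b^2\sum_l\mu_l^2 .$$

Introduce scheme variables for the eight quadratic forms

$$a^2,\quad ab,\quad b^2,\quad \sum_lw_l\lambda_l,\quad \sum_lw_l\mu_l,\quad \sum_l\lambda_l^2,\quad \sum_l\lambda_l\mu_l,\quad \sum_l\mu_l^2 .$$

The contribution is a quadratic form in $z$ and these eight variables, however long the stage is. One more scheme variable, for $B^2$, takes care of $AB^2$.

So $F$ has a scheme of length $O(\kappa^2)$. In polynomial time, Lemma 3.1 turns it into a farthest-point instance of degeneracy two with $O(\kappa^2)$ ellipsoids. □

**Remark 4.1** *For a fixed number of ellipsoids, Bienstock [5] computes global solutions to any accuracy in time polynomial in the input length and the number of required digits. Theorem 1.2(c) shows that the exact local question cannot be answered with an exponent independent of $m$, even at degeneracy two, unless* FPT = W[1].

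### 4.2 Gap sets contained in a line

**Proof of Theorem 1.3.** (a) Proposition 2.1 gives one reduction. Theorem 1.1(b) with $k=1$ gives the other, since $G=\Gamma_0$ is a line in those instances.

(b) Given a circuit for $P$ in $s-1$ variables, let $F(t)$, $t\in\mathbb R^s$, be the polynomial of Lemma 3.2. Put

$$\widetilde F(t,\tau)=F(t)+\Big(\sum_{i=1}^st_i-\tau^2\Big)^2 .$$

One additional scheme variable, for $\tau^2$, gives a quadratic scheme for $\widetilde F$. Apply Lemma 3.1 and add the constraints $-t_i\le0$. LICQ still holds, and exactly these $s$ constraints have zero multipliers.

Now $\Gamma_0=\{(t,\tau):t\ge o\}$. On its span, the quadratic form of $H$ is $2(\sum_it_i)^2$. Hence $H$ is positive-semidefinite there, and $G$ is the $\tau$-axis.

By Lemmas 2.1 and 3.1(b), the origin is a local minimizer if and only if $\widetilde F\ge0$ at all small $(t,\tau)$ with $t\ge o$. We may choose $\tau=(\sum_it_i)^{1/2}$, and $F$ is homogeneous. So this condition means $F\ge0$ on $\mathbb R^s_+$, that is, $P\ge0$. We have reduced NONNEG$(s-1)$ to our problem, with polynomially bounded integer data. This proves (b).

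(c) NONNEG with an unrestricted number of variables lies in $\forall\mathbb R$, as one sees by introducing a variable for each term of the circuit. Theorem 1.1(a) therefore gives membership. By the reduction in (b), it remains to show that this problem is $\forall\mathbb R$-hard.

Deciding whether integer quadratic polynomials $f_1,\dots,f_r$ have a common zero in the unit ball is $\exists\mathbb R$-complete [15]. The coercive quartic

$$p(\xi,\xi_0)=\sum_if_i(\xi)^2+\big(\|\xi\|^2+\xi_0^2-1\big)^2$$

has minimum zero if there is such a zero, and a positive minimum otherwise. Apply Lemma 2.4 to the formula "$p<\rho$ somewhere". We obtain a polynomially bounded $\nu$ such that, in the second case, $p\ge2^{-2^\nu}$ everywhere. Thus $2^{2^\nu}p-1$ is nonnegative if and only if there is no common zero in the ball. By repeated squaring, this polynomial has a circuit of polynomial size. □

### 4.3 Unconstrained quartics

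**Corollary 4.1** *Let $F$ be an explicitly given rational polynomial of degree at most four, with $\nabla F(o)=o$ and $D^2F(o)$ positive-semidefinite. Deciding whether $o$ is a local minimizer is*

*(a) equivalent to PosSLP under polynomial-time Turing reductions, if $D^2F(o)$ has nullity one;*

*(b) coNP-hard, if $D^2F(o)$ has nullity two.*

**Proof.** We may assume that $F(o)=0$. The variables $y_{ij}=z_iz_j$ then give a quadratic scheme for $F$. So Lemma 3.1 and Theorem 1.1(a) reduce case (a) to PosSLP.

Conversely, let an integer $J$ be given by a circuit. Compute $2J+1$ by the rules (5), starting from the pair $(t^2,t^2)$ for the constant $1$. Apply Lemma 4.2 with the last pair as $(A,B)$, so that $\widehat P=2J+1\ne0$. The resulting polynomial has a Hessian of nullity one, and $o$ is a local minimizer if and only if $J\ge0$.

For (b), use the polynomial $F$ from the proof of Theorem 1.2(c). □

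**Remark 4.2** *The integers computed in the test for $k=1$ can have exponentially many digits, so we do not claim polynomial time in the bit model. By Theorem 1.2(a), such an algorithm exists if and only if PosSLP is in P. Similarly, we do not decide whether* LOC$(k)$ *is $\forall\mathbb R$-complete for some fixed $k\ge2$. By Theorem 1.1, this is the case if and only if it is the case for* NONNEG$(k-1)$.
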